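# A Counting Proof of the Error Bound for QMC Sampling from Empirical Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract** Xie, Giles and He showed that selecting $n$ points from a Hilbert-sorted dataset gives a mean square selection error of $O(n^{-1-2/d})$, provided the integrand is Lipschitz and the data are iid with a density bounded away from zero on a box. This paper proves their bound by counting cubes in a single grid. The proof has the same assumptions, gives a smaller constant, and treats all $d\ge1$ at once. Unlike the earlier proofs, it does not use the Hölder continuity of the Hilbert curve. For $d\ge3$, a still shorter pigeonhole argument gives the same rate for Lipschitz integrands and any dataset in the box.

## 1 Introduction

Given a dataset $\mathcal X=\{X_1,\dots,X_N\}$ of samples of a $d$-dimensional random variable $X$, the natural estimate of $\mathbb E[f(X)]$ is

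$$\hat\mu_N=\frac1N\sum_{j=1}^N f(X_j).$$

Using only $n$ randomly chosen data points adds a mean square error of $O(n^{-1})$. Xie, Giles and He [9] reduce this by sorting the data along a Hilbert curve, as in [3], and selecting with randomized quasi-Monte Carlo (QMC) points. Call the resulting estimate $\hat\mu_n$.

Suppose that the $X_j$ are iid with a density $q\ge q_{\min}>0$ on a box $\mathcal D$, whose longest and shortest sides are $L_1$ and $L_2$. The main result of [9], Theorem 2 there, says that if $f$ is Lipschitz with constant $C$, then

$$\mathbb E[(\hat\mu_n-\hat\mu_N)^2]\le\frac{4(d+3)\,C^2L_1^2}{q_{\min}^{2/d}L_2^2\,n^{1+2/d}}.\tag{1}$$

It is proved for $d\ge2$, with a separate theorem for $d=1$. The proof uses a transformation to uniform order statistics, their Beta moments, Jensen's inequality, and the Hölder continuity of the Hilbert curve $H$ [5],

$$\|H(t)-H(u)\|\le2\sqrt{d+3}\,|t-u|^{1/d}.\tag{2}$$

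The simplest earlier route to (1) that we know comes from particle filtering. Improving on [4], Li, Wang, Deng and Liu [6, Theorem 3] obtain the bound $(d+3)C^2n^{-1-2/d}$ for arbitrary weighted points in $[0,1]^d$ with $d\ge2$. After rescaling, this implies (1) in those dimensions. Their route avoids order statistics, but it still rests on (2), and it cannot give the rate $n^{-3}$ for $d=1$.

We show that (2) is unnecessary. Choose a grid in which every cube has probability at least $1/n$. A run of $N/n$ consecutive data points then crosses at most one whole cube in mean square, and the triangle inequality does the rest.

Section 2 describes the estimate and illustrates the analysis for $d=1$. Section 3 proves (1) for all $d$, and then gives the pigeonhole proof for $d\ge3$. Section 4 compares these proofs with earlier ones, and Section 5 concludes.

## 2 QMC Selection from a Sorted Dataset

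Let $N=nR$ with $R$ an integer, and let $\mathcal D=\prod_{\ell=1}^d[a_\ell,b_\ell]$ have volume $|\mathcal D|$. Define $\psi:\mathcal D\to[0,1]^d$ by $\psi(x)_\ell=(x_\ell-a_\ell)/(b_\ell-a_\ell)$, so that $\|x-y\|\le L_1\|\psi(x)-\psi(y)\|$ in the Euclidean norm.

### 2.1 Sorting into Blocks

Let $h:[0,1]^d\to[0,1]$ be a Borel map with $H(h(z))=z$ for all $z$ [4, Proposition 2]. For $d=1$, both $H$ and $h$ are the identity. The *key* of $x\in\mathcal D$ is $\kappa(x)=h(\psi(x))$. Distinct points have distinct keys.

Sort the data by key and cut the list into *blocks* $B_1,\dots,B_n$ of $R$ consecutive points. Given $\mathcal X$, choose $Y_i$ uniformly from $B_i$, independently for each $i$, and set

$$\hat\mu_n=\frac1n\sum_{i=1}^nf(Y_i).$$

When $n=2^m$, this has the same distribution as the estimate obtained by passing a scrambled $(0,m,1)$-net through the inverse empirical CDF of the keys. It is the estimate defined in equations (3) and (18) of [9].

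### 2.2 Error Analysis

Given $\mathcal X$, the estimate $\hat\mu_n$ has mean $\hat\mu_N$ and independent terms. Let $\delta_i$ be the diameter of $B_i$. If $f$ is Lipschitz with constant $C$, its values on $B_i$ lie within $C\delta_i/2$ of the midpoint of their range. Hence, for any dataset,

$$\mathbb E[(\hat\mu_n-\hat\mu_N)^2\mid\mathcal X]=\frac1{n^2}\sum_{i=1}^n\mathbb V[f(Y_i)\mid\mathcal X]\le\frac{C^2}{4n^2}\sum_{i=1}^n\delta_i^2.\tag{3}$$

Now let the data be iid with a density. The distribution $\nu$ of a key has no atoms, because $\kappa$ is one-to-one. Let $J_i$ be the closed interval from the first to the last key of $B_i$, and put $p_i=\nu(J_i)$. Then $\mathbb E[p_i^2]$ is the probability that two further independent keys both fall in $J_i$. Counting their possible positions in the sorted list (Lemma 1 in the Appendix) gives

$$\mathbb E[p_i^2]=\frac{R-1}{N+1}\cdot\frac{R}{N+2}\le\frac1{n^2}.\tag{4}$$

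For uniform data on $[0,1]$ we have $\delta_i=p_i$, so (3) and (4) already give the bound $C^2/(4n^3)$. The same reasoning gives both parts of [9, Theorem 1] with the constants divided by four.

**Theorem 1.** *Let $d=1$, and let the $X_j$ be iid with a density $q\ge q_{\min}>0$ on $\mathcal D$. Suppose that $|f|\le C_2$, and that $f$ is Lipschitz with constant $C_1$ on each of the intervals left after removing $r\ge0$ points from $\mathcal D$. Then*

$$\mathbb E[(\hat\mu_n-\hat\mu_N)^2]\le\frac{C_1^2}{4q_{\min}^2n^3}+\frac{rC_2^2}{n^2}.$$

*Proof.* The intervals $\psi^{-1}(J_i)$ are almost surely disjoint, so at most $r$ of them contain a removed point. For those blocks the variance in (3) is at most $C_2^2$. For the others it is at most $C_1^2\delta_i^2/4$, where $\delta_i\le p_i/q_{\min}$. Sum over $i$ and apply (4). □

## 3 Counting Cubes along the Hilbert Curve

For each *level* $k\ge0$, divide $[0,1]$ into $2^{dk}$ equal closed intervals $I_{k,1},I_{k,2},\dots$ from left to right, and let $Q_{k,j}=H(I_{k,j})$. We need two facts, both part of the construction of the curve [5, Section 2]:

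- **Tiling.** The sets $Q_{k,j}$ are the $2^{dk}$ closed cubes of the regular grid with side $2^{-k}$, each listed once.
- **Adjacency.** The cubes $Q_{k,j}$ and $Q_{k,j+1}$ share a face.

If $\kappa(x)\in I_{k,j}$, then $\psi(x)=H(\kappa(x))\in Q_{k,j}$. Conversely, if $\psi(x)$ is interior to $Q_{k,j}$, it lies in no other cube of that level, so $\kappa(x)\in I_{k,j}$. A density $q\ge q_{\min}$ therefore gives

$$\nu(I_{k,j})\ge q_{\min}|\mathcal D|\,2^{-dk}.\tag{5}$$

For uniform data with $n=2^{dk}$, the natural grid is the one with $n$ cubes, each of probability $1/n$. In general we take the finest grid whose cubes all have at least this probability.

**Theorem 2.** *Let $d\ge1$, and let the $X_j$ be iid with a density $q\ge q_{\min}>0$ on $\mathcal D$. For any $f$ that is Lipschitz with constant $C$,*

$$\mathbb E[(\hat\mu_n-\hat\mu_N)^2]\le\frac{(2+\sqrt d)^2\,C^2L_1^2}{(q_{\min}|\mathcal D|)^{2/d}\,n^{1+2/d}}.\tag{6}$$

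*In particular, (1) holds.*

*Proof.* Let $k$ be the largest level such that $\nu(I_{k,j})\ge1/n$ for all $j$. It exists because level $0$ qualifies and any qualifying level has $2^{dk}\le n$. Put $s=2^{-k}$. Level $k+1$ does not qualify, so (5) gives

$$s/2<(q_{\min}|\mathcal D|\,n)^{-1/d}.\tag{7}$$

Let $m_i$ be the number of intervals $I_{k,j}$ contained in $J_i$. It is an integer with $0\le m_i\le np_i$, so by (4),

$$\mathbb E[m_i]\le\mathbb E[m_i^2]\le1.\tag{8}$$

Take two points of $B_i$, with keys in $I_{k,a}$ and $I_{k,b}$, where $a\le b$. Every $I_{k,j}$ with $a<j<b$ is contained in $J_i$, so $b-a\le m_i+1$. The centres of consecutive cubes are a distance $s$ apart, and every point of a cube is within $s\sqrt d/2$ of its centre. Thus

$$\delta_i\le L_1s\,(m_i+1+\sqrt d).\tag{9}$$

Squaring and using (8) gives $\mathbb E[\delta_i^2]\le L_1^2s^2(2+\sqrt d)^2$. Substituting this in (3) and applying (7) proves (6). Finally, (6) implies (1) because $|\mathcal D|\ge L_2^d$ and $(2+\sqrt d)^2\le2d+8<4(d+3)$. □

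This completes the proof of the main theorem of [9]. When $d\ge3$, one can also do without adjacency, the count (4), and every assumption on how the data were generated.

**Theorem 3.** *Let $d\ge3$, and let $\mathcal X$ be any dataset in $\mathcal D$, with repetitions allowed. For any $f$ that is Lipschitz with constant $C$,*

$$\mathbb E[(\hat\mu_n-\hat\mu_N)^2\mid\mathcal X]\le\frac{d^2}{d-2}\cdot\frac{C^2L_1^2}{n^{1+2/d}}.\tag{10}$$

*Proof.* At level $k$, label each data point by the first $j$ for which $I_{k,j}$ contains its key. Along the sorted list the label changes fewer than $2^{dk}$ times, and $\psi$ maps a block with constant label into one cube. So fewer than $2^{dk}$ blocks have diameter greater than $L_1\sqrt d\,2^{-k}$.

Renumber the blocks so that $\delta_1\ge\dots\ge\delta_n$. For each $i$, choosing $k$ with $2^{dk}\le i<2^{d(k+1)}$ gives $\delta_i\le L_1\sqrt d\,2^{-k}<2L_1\sqrt d\,i^{-1/d}$. The right side of (3) is therefore at most

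$$\frac{dC^2L_1^2}{n^2}\int_0^nt^{-2/d}\,\mathrm dt=\frac{d^2}{d-2}\cdot\frac{C^2L_1^2}{n^{1+2/d}}.\qquad\square$$

Any probability density on $\mathcal D$ has $q_{\min}L_2^d\le1$, and $d^2/(d-2)\le3d$ for $d\ge3$. Hence (10) also implies (1) in these dimensions.

## 4 Comparison with Earlier Proofs

All the proofs start from the standard variance formula in (3) and differ in how they bound $\sum_i\delta_i^2$. Written out in full, the route of [6] has two stages. The first proves (2), by matching a grid level to each pair of keys and using adjacency at that level. The second uses concavity to bound $\sum_i|J_i|^{2/d}$ from $\sum_i|J_i|\le1$, where $|J_i|$ is the length of $J_i$. A different argument, such as the Beta moment calculation in [9], is then needed for $d=1$.

Theorem 2 replaces all three by the count (4) and the linear bound (9) on one grid. For $d\ge3$, Theorem 3 replaces both stages by one pigeonhole count. It uses only the fact that each cube is visited in a single stretch, so it applies equally to the discontinuous Z-order.

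To see that the proof of Theorem 2 does not establish (2) implicitly, let $n=g^d$ and sort the data along a snake path through the grid of side $1/g$ in $[0,1]^d$. Break ties within a cube at random. For uniform iid data, (8) and (9) hold with $s=1/g$, so the mean square selection error is again $O(n^{-1-2/d})$.

However, the bound for arbitrary data that would follow from (2) is false for this ordering. Take $d=2$, $R=2$ and $f(x)=x_1$. In each horizontal row of the snake, put one point at the centre of the first square and $2g-1$ points at the centre of the last. One block per row has variance $(1-1/g)^2/4$, so the mean square selection error is $(1-1/g)^2n^{-3/2}/4$, rather than $O(n^{-2})$.

The simplification lies in removing (2). If (2) is taken as given, the remaining step of the route of [6] is also short. That result covers weighted data and arbitrary planar datasets, and on the unit cube its constant is smaller than ours for $2\le d\le5$. The constant in (10) is the smaller one for $d\ge7$.

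The individual devices have precedents:

- Paths through a single grid are used to match experimental units by Bai, Romano and Shaikh [1] and by Cytrynbaum [2]. For bounded data and a fixed group size, they obtain mean square within-group distances of $O(n^{-1/d})$ and $O(n^{-2/(d+1)})$ respectively. The step that yields $O(n^{-2/d})$ here is (8), together with the lower bound on the density.
- The distribution of $p_i$ is classical [8], and the symmetry argument for (4) is the familiar one associated with Bayes's billiard table.
- Counting large blocks scale by scale, as in Theorem 3, parallels the counting of long edges in Euclidean spanning trees [7].

## 5 Conclusions

For Lipschitz integrands and iid data with a density bounded away from zero on a box, the error bound of [9] follows from the variance formula, a count of orderings and the triangle inequality on one grid. One argument covers every dimension and lowers the constant in (1). For $d\ge3$, a pigeonhole count gives the same rate for every dataset in the box, including MCMC output.

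## Appendix

**Lemma 1.** *Let $t_{(1)}\le\dots\le t_{(N)}$ be the order statistics of $N$ independent draws from an atomless distribution $\nu$ on $[0,1]$. For $1\le a\le b\le N$, the quantity $p=\nu([t_{(a)},t_{(b)}])$ satisfies*

$$\mathbb E[p^2]=\frac{b-a}{N+1}\cdot\frac{b-a+1}{N+2}.$$

*Proof.* Make two more independent draws. Given the first $N$, both lie in $[t_{(a)},t_{(b)}]$ with probability $p^2$. The $N+2$ draws are almost surely distinct, and all their orderings are equally likely. Each ordering arises exactly once by ordering the first $N$ draws, inserting the next in one of $N+1$ positions, and inserting the last in one of $N+2$ positions. Both land in the interval for $b-a$ choices of the first position, followed by $b-a+1$ choices of the second. □

Equation (4) is the case $b-a=R-1$.
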